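# Sparse Enough Representations are Most Likely to be Found by Basis Pursuit when Random Sub-Dictionaries are Well Conditioned

Claude

*Autonomous unpublished manuscript*

## Abstract

The signature of a dictionary $D\in\mathbb R^{N\times L}$ records how often a random set of its atoms is linearly dependent. Elad showed that it determines whether a representation with random support and Gaussian coefficients is the sparsest one, and asked whether it also bears on pursuit algorithms. We answer this question for Basis Pursuit. The plain signature gives no guarantee at any fixed density of non-zeros, but its robust version gives one for every dictionary.

Suppose that the atoms have norm at most 1. Suppose also that a random sub-dictionary of density $p\le 1/2$ has smallest singular value at least $s\le 1$, except with probability $\eta\le1/2$. Then, except with probability $\eta$, Basis Pursuit recovers all representations on a random support of density $\exp(-Cs^{-2}\ln^3(1/p))$, stably in $\ell^1$ under noise. Here $C$ is a large absolute constant. Nothing is assumed about coherence, operator norm or signs, and the density does not depend on $N$ or $L$. The factor $s^{-2}$ in the exponent is necessary.

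We also show that the plain signature guarantees uniqueness for arbitrary coefficients. If random sets of density $p\le1/2$ are independent with high probability, then with high probability all representations on a random support of density $p^2/31$ are uniquely sparsest. This holds over every field, and the order $p^2$ is optimal even for random $\pm1$ coefficients.

**Keywords:** Sparse representation, Basis Pursuit, Signature of matrices, Random sub-dictionaries, Uniqueness.

## 1 Introduction

### 1.1 General - Finding Sparse Representations

Let $D\in\mathbb R^{N\times L}$ have columns (atoms) $d_1,\dots,d_L$. The sparsest representation of a signal $y$ solves

$$(P_0)\qquad \min_\alpha\|\alpha\|_0\quad\text{subject to}\quad D\alpha=y .$$

Since this problem is intractable in general, one often turns to Basis Pursuit [2],

$$(P_1^\varepsilon)\qquad \min_\alpha\|\alpha\|_1\quad\text{subject to}\quad \|D\alpha-y\|_2\le\varepsilon ,$$

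with $\varepsilon=0$ in the absence of noise. Two questions arise about a given sparse $\alpha$. Is it the solution of $(P_0)$ for the signal $D\alpha$? And does Basis Pursuit find it?

Both have classical worst-case answers. Uniqueness holds when $\|\alpha\|_0<\mathrm{Spark}(D)/2$, where the Spark is the size of the smallest dependent set of atoms [3]. Basis Pursuit succeeds when *all* sub-dictionaries of a suitable size are close to isometries [4]. A single bad set of atoms destroys either guarantee.

### 1.2 The Signature - Average-Case Analysis

Elad [1] proposed to count the bad sets instead. The signature $\mathrm{Sig}_D(k)$ is the fraction of $k$-element sets of atoms that are linearly dependent. He showed that a representation with a uniformly random support of size $k$ and Gaussian coefficients has no sparser alternative with probability $1-\mathrm{Sig}_D(k)$.

We also need a version that detects near-dependence.

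**Definition 1 (Robust signature):** *For $s>0$, a set $W\subseteq\{1,\dots,L\}$ is $s$-stable if $\|Dv\|_2\ge s\|v\|_2$ for every $v$ supported in $W$. The robust signature $\mathrm{Sig}_D(k;s)$ is the fraction of $k$-element sets that are not $s$-stable.*

Thus $W$ is $s$-stable exactly when an oracle that knows the support $W$, and applies least squares, amplifies noise by at most $1/s$.

It is convenient to average over the cardinality. Let $R_p$ contain each index independently with probability $p$, and put

$$\eta(p)=\Pr\{R_p\text{ is dependent}\},\qquad \eta(p;s)=\Pr\{R_p\text{ is not }s\text{-stable}\}.$$

These are binomial averages of the two signatures. A superset of a bad set is bad, so adding atoms in random order shows that both signatures are non-decreasing in $k$. By Chernoff's bound,

$$\eta\big(K/(2L);s\big)\le \mathrm{Sig}_D(K;s)+e^{-K/6},\tag{1}$$

and likewise for the plain signature.

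**Definition 2 (Density):** *A random support $S$ has density at most $q$ if $\Pr\{A\subseteq S\}\le q^{|A|}$ for every set $A$.*

This covers $R_q$, and also a uniformly random set of size $k\le qL$.

### 1.3 Two Open Ends

The analysis in [1] leaves two matters open.

The first concerns the coefficients. The argument there uses the fact that a finite union of proper subspaces has measure zero, so it needs coefficients with a density. It does not cover binary or quantized coefficients, or coefficients chosen after the support is known.

The second concerns algorithms. Section 4 of [1] asks whether the Spark or the signature has any influence on the probability that a pursuit succeeds, and calls for an analysis valid for general dictionaries.

### 1.4 This Work and Prior Art

We address both matters, for arbitrary dictionaries.

* **Pursuit (Theorem 3).** Let the atoms have norm at most 1, and let $p\le1/2$, $s\le1$ and $\eta(p;s)\le1/2$. Let $S$ have density at most $\exp(-Cs^{-2}\ln^3(1/p))$. Then, except with probability $\eta(p;s)$, Basis Pursuit recovers every representation supported in $S$.
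* **Uniqueness (Theorem 2).** Let $p\le1/2$, and let $S$ have density at most $p^2/31$. Then, except with probability $(1-\eta(p))^{-70}-1$, every representation supported in $S$ is the unique solution of $(P_0)$.

For fixed $p$ and $s$, the first result says that if the oracle is stable on most supports of linear size, then Basis Pursuit succeeds on most supports of some smaller linear size. The constant $C$ is very large, so this is a statement about orders of magnitude and not a practical bound.

Average-case guarantees for Basis Pursuit were given by Candès and Romberg for pairs of bases [5], and by Tropp [6] and Candès and Plan [7] for incoherent dictionaries. The general results assume random signs and coherence of order $1/\log L$, and they reach cardinalities of order $L/(\|D\|^2\log L)$. Conditioning of random sub-dictionaries was isolated as a hypothesis, the statistical restricted isometry property, in [8, 9]. In [9] it is combined with a separate statistical incoherence condition in order to obtain $\ell^1$ recovery. Theorem 3 shows that, at a lower density, the lower half of the conditioning hypothesis suffices by itself.

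Linear sparsity on random supports was recently obtained for subsampled unitary matrices [10]. A criterion on the row-space projection under which Basis Pursuit has the Gaussian phase transition is given in [11], and it is far more precise than our bound where it applies. Our theorem makes no structural assumption. It converts any conditioning estimate at constant density, such as those in [12, 13], into a pursuit guarantee.

The closest relatives of Theorem 2 are in coding theory. Samorodnitsky [14] bounded the weight distribution of a binary linear code by its performance under erasures. Hązła, Samorodnitsky and Sberlo [15] deduced that binary codes which correct random erasures also correct random errors. Abawonse and Hązła [16] treat other finite alphabets, with constants that depend on the alphabet. Our bounds do not depend on the field, which is what allows real dictionaries. For binary codes the constants of [14, 15] are better than ours.

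We borrow several tools. Counting configurations by their chance of appearing in a random sample goes back to Clarkson and Shor [17]. We also use Harris's inequality [18], Maurey's random sparsification [19], chaining, and the robust null space property [20]. The Appendix uses Marton's coupling [21] to prove a one-sided inequality of a type due to Talagrand [22].

### 1.5 This Paper

Section 2 gives two examples that limit what can be true. Section 3 studies uniqueness for arbitrary coefficients. Section 4 proves the result on Basis Pursuit, and can be read independently of Section 3. Section 5 concludes.

## 2 Two Limiting Examples

Both examples consist of many copies of one block of atoms, placed in mutually orthogonal subspaces. In both, the support is $S=R_q$ with $0<q\le1/2$. The densities $p$ and $q$ stay fixed while the blocks grow.

**First example.** Let $\ell=2m-1$. A block consists of the $\ell$ vertices of a regular simplex centered at the origin of $\mathbb R^{\ell-1}$. Its only linear relation is that the atoms sum to zero. Take $B=\lfloor p^{-\ell}/\ell\rfloor$ blocks, so that $\eta(p)\le Bp^\ell\le1/\ell$.

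Suppose that exactly $m$ atoms of some block are used, all with coefficient $+1$. They can then be replaced by the other $m-1$ atoms with coefficient $-1$. A given block has exactly $m$ atoms in $S$ with probability

$$\binom{\ell}{m}q^m(1-q)^{m-1}\ \ge\ \frac{\sqrt q}{\ell+1}\Big(2\sqrt{q(1-q)}\Big)^{\ell}.$$

If the coefficients are random signs, requiring them to be $+1$ costs a further factor $2^{-m}$. The blocks are independent, so we obtain:

**Proposition 1 (Discrete coefficients):** *For every $p\in(0,1)$ there is a sequence of dictionaries with $\eta(p)\to0$ for which the following holds. With probability tending to 1, a representation with support $R_q$ has a strictly sparser alternative in each of these cases:*

1. *all coefficients equal $1$, and $4q(1-q)>p^2$;*
2. *the coefficients are independent uniform signs, and $2q(1-q)>p^2$.*

With Gaussian coefficients, representations in the same dictionaries are most likely the sparsest up to $q=p$, by [1]. So the distribution of the coefficients matters.

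**Second example.** Fix $p\le1/2$ and an integer $a\ge1$, and let $w\to\infty$. The indices of a block are split into a set $A$ of size $w$ and a set $T$ of size $aw$. Let $h$ equal $1$ on $A$ and $1/(2a)$ on $T$, so that $w\le\|h\|_2^2\le5w/4$. Let $P$ be the orthogonal projection onto $h^\perp$. The atoms of the block are $Pe_j/\|Pe_j\|_2$, regarded as vectors of $h^\perp$. Take $B=\lceil p^{-aw/16}\rceil$ blocks.

Let $v$ be a unit vector that vanishes on at least a quarter of $T$. The squared norm of $h$ on those indices is at least $w/(16a)$. By Cauchy–Schwarz, $\|Pv\|_2^2\ge1/(20a)$, and normalizing the atoms preserves this lower bound. Markov's inequality, applied to $p^{-|R_p\cap T|}$, gives

$$\Pr\{|R_p\cap T|>3aw/4\}\le\big((2-p)p^{3/4}\big)^{aw}\le p^{aw/8}.$$

A union bound over the blocks shows that $R_p$ is $(20a)^{-1/2}$-stable with probability tending to 1.

Each block has the null vector $g$ with entries $g_j=h_j\|Pe_j\|_2$. For $w\ge2$,

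$$\|g_A\|_1\ge w\sqrt{1-1/w}>w/2\ge\|g_T\|_1 .$$

If $\alpha$ is positive on all of $A$, then $\|\alpha-tg\|_1<\|\alpha\|_1$ for small $t>0$, and Basis Pursuit fails. With Gaussian coefficients, this happens in each block independently with probability $(q/2)^w$. When $q>2p^{a/16}$ we have $B(q/2)^w\to\infty$.

Finally, perturb the dictionary slightly so that it has unit-norm atoms and Spark $N+1$. The dictionary has full row rank, so its null space varies continuously. Hence the failures persist under a small enough perturbation, and the stable sets above remain stable with the constant $s=1/(5\sqrt a)$. We arrive at:

**Proposition 2 (Spark$(D)=N+1$):** *Let $p\le1/2$, let $s=1/(5\sqrt a)$ for an integer $a\ge1$, and let $2p^{1/(400s^2)}<q\le1/2$. There is a sequence of dictionaries with unit-norm atoms, Spark $N+1$ and $\eta(p;s)\to0$, on which Basis Pursuit fails with probability tending to 1 for the support $R_q$ and Gaussian coefficients.*

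Here $N/L\to1$, and $q$ can be made as small as we like by increasing $a$. So even the best possible Spark and signature guarantee nothing about Basis Pursuit at any fixed density.

## 3 Theoretical Study of Uniqueness for Arbitrary Coefficients

### 3.1 Preliminaries

Let $\mathcal F$ be the family of supports of null vectors of $D$, including the empty set. For a set $W$, let $n(W)=|W|-\operatorname{rank}(D_W)$ be its nullity. Adding one index to $W$ raises $n(W)$ by 0 or 1.

Write $\nu(t)=\mathbb E\,n(R_t)$. The Appendix shows that for $0<t<p<1$,

$$\nu(t)\le\frac{p}{2(p-t)}\,\ln\frac1{1-\eta(p)}.\tag{2}$$

We use Harris's inequality [18]: under a product measure, the probability of an intersection of decreasing events is at least the product of their probabilities. Finally, define

$$z(t)=t\,(1-t)^{(1-t)/t}.$$

We have $t/e\le z(t)\le t$, and $z(t)\to1$ as $t\to1$.

### 3.2 Part 1: Counting the Supports of Null Vectors

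Fix $0<t<p<1$ and let $R=R_t$. For $F\in\mathcal F$, let $E_F$ be the event that $F\subseteq R$ and $n(R)=n(F)$. On $E_F$, every null vector supported in $R$ is supported in $F$. If both $E_F$ and $E_{F'}$ occur, then $F'\subseteq F$ and $F\subseteq F'$. The events $E_F$ are therefore disjoint.

We bound their probabilities from below. Fix $F$. Call an index $j\notin F$ *spanned* if

$$d_j\in\operatorname{span}\{d_i:\ i\in F,\ \text{or}\ i\in R\text{ and }i<j\},$$

and let $b_j$ be the probability of this event. The event is independent of whether $j\in R$. The number of spanned indices in $R$ equals $n(R\cup F)-n(F)$, which is at most $n(R)+|F\setminus R|$. Taking expectations,

$$t\sum_{j\notin F}b_j\le\nu(t)+(1-t)|F|.\tag{3}$$

The event $E_F$ occurs exactly when $F\subseteq R$ and no spanned index belongs to $R$. For each $j\notin F$, the event "$j\notin R$ or $j$ is not spanned" is decreasing and depends only on $R\setminus F$. Its probability is $1-tb_j\ge(1-t)^{b_j}$. Harris's inequality and (3) give

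$$\Pr(E_F)\ \ge\ t^{|F|}(1-t)^{\sum_jb_j}\ \ge\ z(t)^{|F|}\,(1-t)^{\nu(t)/t}.$$

These probabilities sum to at most 1. Using (2), and removing the term of the empty set, we get the following result.

**Theorem 1 (Supports of null vectors):** *For every dictionary $D$ and all $0<t<p<1$,*

$$\sum_{F\in\mathcal F,\ F\ne\emptyset}z(t)^{|F|}\ \le\ (1-\eta(p))^{-\kappa}-1,\qquad\text{where}\quad\kappa=\frac{p}{2t(p-t)}\ln\frac1{1-t}.$$

The base $z(t)$ cannot be replaced by any larger number $z'$ that works for all $p>t$. Indeed, choose $t<p<p_1$ with $z(p_1)<z'$, and take a dictionary with $N=\lfloor p_1L\rfloor$ and Spark $N+1$. Then $\eta(p)\to0$ as $L\to\infty$. However, $\mathcal F$ contains $\binom L{N+1}=z(p_1)^{-(1+o(1))N}$ sets of size $N+1$, so the sum with base $z'$ tends to infinity.

### 3.3 Part 2: From Counting to Uniqueness

Let $\alpha$ be supported in $S$. Suppose that $\beta\ne\alpha$ satisfies $D\beta=D\alpha$ and $\|\beta\|_0\le\|\alpha\|_0$. Let $F\in\mathcal F$ be the support of $\beta-\alpha$. Passing from $\alpha$ to $\beta$ creates a non-zero at every index of $F\setminus S$, and can remove non-zeros only in $F\cap S$. Hence $|F\cap S|\ge|F|/2$.

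Now let $S$ have density at most $q\le1/2$, and put $u=(1-q)/q\ge1$. For a fixed $F$,

$$\mathbb E\,u^{|F\cap S|}=\sum_{A\subseteq F}(u-1)^{|A|}\Pr\{A\subseteq S\}\le\big(2(1-q)\big)^{|F|}.$$

By Markov's inequality,

$$\Pr\{|F\cap S|\ge|F|/2\}\le\big(2\sqrt{q(1-q)}\big)^{|F|}.$$

Every non-empty $F\in\mathcal F$ has at least $\mathrm{Spark}(D)$ elements. A union bound and Theorem 1 now give:

**Theorem 2 (Uniqueness for all coefficients):** *Let $0<t<p<1$, and let $S$ have density at most $q\in(0,1/2]$, where $2\sqrt{q(1-q)}\le z(t)$. Then, except with probability at most*

$$\left(\frac{2\sqrt{q(1-q)}}{z(t)}\right)^{\mathrm{Spark}(D)}\Big[(1-\eta(p))^{-\kappa}-1\Big],$$

*every $\alpha$ supported in $S$ is the unique solution of $(P_0)$ for the signal $D\alpha$.*

For $p\le1/2$, the choice $t=0.99p$ gives $\kappa\le70$ and allows $q=p^2/31$. This is the form quoted in the Introduction.

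### 3.4 Relation to the First Example

Letting $t$ approach $p$, Theorem 2 gives uniqueness whenever $2\sqrt{q(1-q)}<z(p)$ and $\eta(p)\to0$. Proposition 1 shows that uniqueness can fail when $2\sqrt{q(1-q)}>p$. The two conditions differ by a factor of at most $e$. In terms of cardinalities, a signature that stays small up to $K$ protects all coefficients up to order $K^2/L$, and in general no further.

The proofs of Theorems 1 and 2 hold over any field. In coding language, the null space of $D$ is a linear code, and $\eta(p)$ is its failure probability under random erasures. Theorem 2 then says that a linear code which corrects random erasures at rate $p\le1/2$ also corrects errors of arbitrary values in random locations at rate $p^2/31$.

## 4 Average Performance of Basis Pursuit

The idea of Section 3 was that inserting a few indices into a random set adds little nullity. We now apply it to vectors that are only nearly null and nearly sparse. Counting supports is replaced by counting well-separated vectors.

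### 4.1 Preliminaries

Throughout this section we assume

$$\|d_j\|_2\le1\ \text{ for all } j,\qquad 0<p\le\tfrac12,\qquad 0<s\le1,\qquad \eta:=\eta(p;s)\le\tfrac12 .$$

We write $R=R_p$. All balls and distances are Euclidean. Our goal is to show that, with high probability over $S$,

$$\|h_S\|_1\le\frac14\|h\|_1+\frac{576}{s}\sqrt{|S|}\;\|Dh\|_2\qquad\text{for all }h\in\mathbb R^L.\tag{4}$$

This is a robust null space property, and it implies recovery in the standard way [20]. Let $\|y-D\alpha\|_2\le\varepsilon$, let $\hat\alpha$ solve $(P_1^\varepsilon)$, and put $h=\hat\alpha-\alpha$. Then $\|Dh\|_2\le2\varepsilon$. From $\|\hat\alpha\|_1\le\|\alpha\|_1$ we get $\|h\|_1\le2\|h_S\|_1+2\|\alpha_{S^c}\|_1$. Substituting (4),

$$\|\hat\alpha-\alpha\|_1\le4\|\alpha_{S^c}\|_1+\frac{4608}{s}\sqrt{|S|}\;\varepsilon.\tag{5}$$

We measure sparsity by

$$\Phi(h)=\sum_j\varphi(|h_j|),\qquad\varphi(x)=\min\{1,\ x,\ x^2/p\}.$$

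Note that $x^2\le\varphi(x)$ for $0\le x\le1$. Put $\Lambda=\log_2(1/p)+5$. If $\mu$ runs over a progression $\{c2^l:l\in\mathbb Z\}$ with $c>0$, then

$$\sum_\mu\mu\,\Phi(h/\mu)\le\Lambda\|h\|_1.\tag{6}$$

To see this, fix an entry of magnitude $x>0$. The terms with $\mu\le x$ sum to at most $2x$. There are at most $\log_2(1/p)+1$ terms with $x<\mu\le x/p$, and each equals $x$. The remaining terms equal $x^2/(p\mu)$ and sum to at most $2x$.

Finally, we fix the constants

$$\lambda=\frac{s^2}{576^2\Lambda},\qquad M=\frac{16\Lambda}{\lambda}=\Big(\frac{2304\,\Lambda}{s}\Big)^2,\qquad\text{so that}\quad\lambda\sqrt M=\frac s{144}.\tag{7}$$

### 4.2 Part 1: Nearly Null Vectors at One Scale

Let $m>0$ be a real number and put $r=36\sqrt m/s$. Let $\mathcal H$ be a set of vectors with $\Phi(h)\le m$ and $\|Dh\|_2\le\sqrt m$. Assume that they lie in one ball of radius $2r$ and have mutual distances at least $r$. We bound $|\mathcal H|$.

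Say that a set $W$ *shows* $h$ if both of the following hold:

* (a) $W$ becomes $s$-stable after the removal of at most $16m$ indices;
* (b) some $v$ supported in $W$ satisfies $\|v-h\|_2\le4\sqrt m$ and $\|Dv\|_2\le5\sqrt m$.

**Each vector is shown with a fair probability.** Fix $h\in\mathcal H$ and let $J=\{j:|h_j|>p\}$. Independently of $R$, form a set $U$ by including each $j\in J$ independently with probability $\pi_j=\min\{1,|h_j|\}=\varphi(|h_j|)$. Define

$$v_j=\begin{cases}h_j\,\mathbf 1\{j\in U\}/\pi_j,& j\in J,\\[2pt] h_j\,\mathbf 1\{j\in R\}/p,& j\notin J.\end{cases}$$

The small entries of $h$ are sampled by $R$ itself. This is why no bound on the operator norm of $D$ is needed.

The vector $v$ is supported in $R\cup U$. Its entries are independent, and $v_j$ has mean $h_j$ and variance at most $\varphi(|h_j|)$. Since the atoms have norm at most 1,

$$\mathbb E|U|\le m,\qquad\mathbb E\|v-h\|_2^2\le m,\qquad\mathbb E\|D(v-h)\|_2^2\le m.$$

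Each of these three random quantities exceeds $16m$ with probability at most $1/16$. Also, $R$ is $s$-stable with probability at least $1/2$. So with probability at least $1/4$ we have $|U|\le16m$ and $R\cup U$ shows $h$.

Hence there is a fixed set $U$ with $|U|\le16m$ for which $R\cup U$ shows $h$ with probability at least $1/4$. Conditioned on $U\subseteq R$, the set $R$ has the distribution of $R\cup U$. Therefore

$$\Pr\{R\text{ shows }h\}\ge p^{16m}/4.\tag{8}$$

**No set shows many vectors.** Suppose that $W$ satisfies (a). Let $V\subseteq\mathbb R^W$ be the span of the eigenvectors of $D_W^{\mathsf T}D_W$ with eigenvalue below $s^2$. No non-zero vector of $V$ is supported in an $s$-stable set, so (a) gives $\dim V\le16m$.

Every $v$ supported in $W$ is within distance $\|Dv\|_2/s$ of $V$. So every $h$ shown by $W$ is within distance $4\sqrt m+5\sqrt m/s\le r/4$ of $V$. The projections of these vectors onto $V$ have mutual distances at least $r/2$ and lie in a ball of radius $2r$. Comparing volumes in $V$, there are at most $9^{16m}$ of them.

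If $W$ is itself $s$-stable, then $V=\{0\}$, and $W$ shows only vectors of norm at most $r/4$.

Summing (8) over $\mathcal H$ gives

$$|\mathcal H|\,p^{16m}/4\ \le\ 9^{16m}\,\Pr\{R\text{ shows some }h\in\mathcal H\}.$$

When all members of $\mathcal H$ have norm at least $r$, the last probability is at most $\eta$. After rescaling by a factor $\mu$, we have proved:

**Lemma 1 (One scale):** *Let $\mu,m>0$ and $r=36\mu\sqrt m/s$. Let $\mathcal H$ be a set of vectors with $\Phi(h/\mu)\le m$ and $\|Dh\|_2\le\mu\sqrt m$, which lie in a ball of radius $2r$ and have mutual distances at least $r$. Then $|\mathcal H|\le4(9/p)^{16m}$. If, in addition, all these vectors have norm at least $r$, then $|\mathcal H|\le4\eta\,(9/p)^{16m}$.*

### 4.3 Part 2: Chaining the Scales

For an integer $w\ge1$ and for $i\ge0$, put

$$\mu_i=2^i\lambda,\qquad m_i=2^{-i/2}Mw,\qquad r_i=\frac{36\mu_i\sqrt{m_i}}{s}=2^{3i/4}\,\frac{\sqrt w}{4},$$

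where the last equality uses (7). Let $\mathcal G_w$ be the set of vectors $g$ such that

$$\Phi(g/\mu_i)\le m_i\ \text{ for all }i\ge0,\qquad\|Dg\|_2\le\frac{s\sqrt w}{144},\qquad\|g\|_2\ge\sqrt w.\tag{9}$$

Since $s\sqrt w/144=\mu_0\sqrt{m_0}\le\mu_i\sqrt{m_i}$, these vectors satisfy the first two conditions of Lemma 1 with $(\mu,m)=(\mu_i,m_i)$, for every $i$.

Let $I$ be the first index with $m_I<1$. Then $I\ge1$, and $4^I\le4(Mw)^4\le2^{Mw}$ because $Mw\ge20$. For $g\in\mathcal G_w$, the bound $\Phi(g/\mu_I)<1$ forces all entries of $g$ to be smaller than $\mu_I$ in magnitude. Using $x^2\le\varphi(x)$, we get $\|g\|_2\le\mu_I\sqrt{m_I}\le r_I$. So a single ball of radius $r_I$ covers $\mathcal G_w$.

We refine this cover for $i=I-1,\dots,0$. Suppose that $\mathcal G_w$ is covered by balls of radius $r_{i+1}\le2r_i$. In each ball, choose a maximal set of points of $\mathcal G_w$ with mutual distances at least $r_i$. The balls of radius $r_i$ around the chosen points cover $\mathcal G_w$.

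By Lemma 1, each step multiplies the number of balls by at most $4(9/p)^{16m_i}$. The last step gains the additional factor $\eta$, since $\|g\|_2\ge\sqrt w\ge r_0$. As $\sum_im_i\le4Mw$, we conclude:

**Lemma 2 (All scales):** *For every $w\ge1$ there is a set $\mathcal N_w\subseteq\mathcal G_w$, depending only on $D,p,s,w$, such that every $g\in\mathcal G_w$ is within distance $\sqrt w/4$ of $\mathcal N_w$, and*

$$|\mathcal N_w|\le\eta\;2^{Mw}\,(9/p)^{64Mw}.$$

This bound does not involve $L$. That is what will remove the usual factor $\log L$ from the union bound.

### 4.4 Part 3: Selecting a Scale

Suppose that (4) fails for some $S$ and $h$. Put $k=|S|\ge1$ and $\tau=144\|Dh\|_2/s$. The failure reads

$$\|h_S\|_1>\tfrac14\|h\|_1+4\tau\sqrt k.\tag{10}$$

For each level $\theta\in\{2^l:l\in\mathbb Z\}$, define

$$w(\theta)=\big|\{j\in S:|h_j|\ge\theta\}\big|,\qquad\Gamma(\theta)=\sum_{i\ge0}2^{i/2}\,\Phi\Big(\frac h{\mu_i\theta}\Big).$$

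The levels not exceeding $|h_j|$ sum to at least $|h_j|$, so $\sum_\theta\theta\,w(\theta)\ge\|h_S\|_1$. Applying (6) for each $i$,

$$\sum_\theta\theta\,\Gamma(\theta)\le\frac{\Lambda}{\lambda}\|h\|_1\sum_{i\ge0}2^{-i/2}\le\frac M4\|h\|_1.\tag{11}$$

Call a level *weak* if $\theta\sqrt{w(\theta)}<\tau$. For such a level, $\theta\,w(\theta)\le\min\{\theta k,\ \tau^2/\theta\}$. Splitting the sum at $\theta=\tau/\sqrt k$ shows that the weak levels contribute at most $4\tau\sqrt k$ to $\sum_\theta\theta\,w(\theta)$. By (10) and (11),

$$\sum_{\theta\text{ not weak}}\theta\,w(\theta)>\frac14\|h\|_1\ge\frac1M\sum_\theta\theta\,\Gamma(\theta).$$

So some level $\theta$ that is not weak satisfies $\Gamma(\theta)<Mw(\theta)$. Put $w=w(\theta)\ge1$ and $g=h/\theta$.

The first condition of (9) follows from $\Gamma(\theta)<Mw$. The second holds because $\theta$ is not weak. The third holds because $w$ entries of $g$ have magnitude at least 1. This proves:

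**Lemma 3 (Witness):** *If (4) fails for $S$, then for some $w\ge1$ there is a vector $g\in\mathcal G_w$ with $|g_j|\ge1$ at $w$ indices $j\in S$.*

### 4.5 Part 4: The Union Bound

Let $S$ have density at most $q$, and suppose that (4) fails. Take $w$ and $g$ from Lemma 3, and take $g'\in\mathcal N_w$ with $\|g-g'\|_2^2\le w/16$. At most $w/4$ entries of $g-g'$ exceed $1/2$ in magnitude. Hence $S$ contains at least $3w/4$ elements of the set

$$B(g')=\{j:|g'_j|\ge1/2\}.$$

Since $\lambda\le1/2$, we have $|B(g')|\le\Phi(g'/\lambda)\le Mw$. For a fixed $g'$, the probability that $S$ contains $3w/4$ elements of $B(g')$ is therefore at most $2^{Mw}q^{3w/4}$.

The sets $\mathcal N_w$ do not depend on $S$. By Lemma 2 and the inequality $4(9/p)^{64}\le(32/p)^{64}=2^{64\Lambda}$,

$$\Pr\{(4)\text{ fails}\}\le\eta\sum_{w\ge1}\big(2^{64\Lambda M}q^{3/4}\big)^w .$$

If $q\le2^{-256\Lambda M}$, the right-hand side is at most $\eta\sum_{w\ge1}q^{w/2}\le2\eta\sqrt q$. Finally, $\Lambda M=2304^2\Lambda^3/s^2$ and $\Lambda\le6\log_2(1/p)$. We have reached the main result.

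**Theorem 3 (The robust signature controls Basis Pursuit):** *There is an absolute constant $C$ with the following property. Let $D\in\mathbb R^{N\times L}$ have atoms of norm at most 1. Let $0<p\le1/2$ and $0<s\le1$, and assume that $\eta(p;s)\le1/2$. Let $S$ be a random support of density at most $q$, where*

$$q\le\exp\!\big(-C\,s^{-2}\ln^3(1/p)\big).$$

*Then, except with probability at most $2\sqrt q\,\eta(p;s)\le\eta(p;s)$, inequality (4) holds. In that event:*

1. *Every $\alpha$ supported in $S$ is the unique solution of $(P_1^0)$ for the signal $D\alpha$.*
2. *For every $\alpha\in\mathbb R^L$ and every $y$ with $\|y-D\alpha\|_2\le\varepsilon$, each solution $\hat\alpha$ of $(P_1^\varepsilon)$ satisfies*

$$\|\hat\alpha-\alpha\|_1\le4\|\alpha_{S^c}\|_1+\frac{4608}{s}\sqrt{|S|}\;\varepsilon .$$

By (1), this can be restated in the fixed-cardinality language of [1]. Assume that $\mathrm{Sig}_D(K;s)+e^{-K/6}\le1/2$, and let

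$$k\le L\exp\!\big(-Cs^{-2}\ln^3(2L/K)\big).$$

Then both conclusions hold for all but a fraction $\mathrm{Sig}_D(K;s)+e^{-K/6}$ of the supports of size $k$. The robust signature can be estimated to any fixed additive accuracy in polynomial time, by sampling sets and computing singular values.

### 4.6 Relation to the Second Example

Theorem 3 guarantees success at density $p^{\,C\ln^2(1/p)/s^2}$. Proposition 2 exhibits failure above density $2p^{\,1/(400s^2)}$. So for fixed $p$ and small $s$, the best density that the robust signature can guarantee is $\exp(-\Theta(s^{-2}))$. As $p\to0$, the two exponents differ by a factor of order $\ln^2(1/p)$.

## 5 Conclusions

We have studied what the behavior of random sub-dictionaries implies when no other structure is assumed and the coefficients are arbitrary. Independence at density $p$ gives uniqueness at density of order $p^2$, and this order is optimal. Independence alone gives no guarantee for Basis Pursuit at any fixed density. For atoms of norm at most 1, a lower bound on the smallest singular value does give one, at a density that does not depend on the size of the dictionary.

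Three questions remain open. We do not know whether the condition $2\sqrt{q(1-q)}<p$ already suffices for uniqueness, which would make the first example extremal. We do not know whether the factor $\ln^2(1/p)$ in Section 4.6 is needed. And our argument does not cover the greedy algorithms that are also considered in [1].

## Appendix - An Upper Bound on the Expected Nullity

We prove (2). Let $0<t<p<1$, and let $Q$ have the distribution of $R_p$ conditioned on being linearly independent. The conditioning event has positive probability, since it includes the empty set.

Generate $Q$ one index at a time, using independent variables $u_1,\dots,u_L$ that are uniform on $[0,1]$. Put $j$ in $Q$ when $u_j<a_j$, where

$$a_j=\Pr\{j\in Q\mid Q\cap\{1,\dots,j-1\}\}.$$

Let $R=\{j:u_j<t\}$, which has the distribution of $R_t$. The set $R\cap Q$ is linearly independent, so $n(R)\le|R\setminus Q|$. Thus

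$$\nu(t)\le\sum_j\mathbb E\,(t-a_j)_+.\tag{A-1}$$

Let $\mathrm{kl}(a\|p)$ be the relative entropy between the Bernoulli distributions with means $a$ and $p$. The relative entropy of $Q$ with respect to $R_p$ equals $-\ln(1-\eta(p))$. The chain rule gives

$$\sum_j\mathbb E\,\mathrm{kl}(a_j\|p)=\ln\frac1{1-\eta(p)}.\tag{A-2}$$

As a function of $a$, $\mathrm{kl}(a\|p)$ and its derivative vanish at $a=p$. Its second derivative is $1/(a(1-a))$, which is at least $1/p$ on $(0,p]$. So for $a\le t$,

$$\mathrm{kl}(a\|p)\ge\frac{(p-a)^2}{2p}\ge\frac{2(p-t)(t-a)}{p}.$$

Since $\mathrm{kl}$ is non-negative, $(t-a)_+\le\frac{p}{2(p-t)}\,\mathrm{kl}(a\|p)$ holds for every $a\in[0,1]$. Substituting this into (A-1) and using (A-2) gives (2).
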